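# Perfect Refinement Steps can be (Uniquely) Undone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea and Stanciu constructed a *perfect* (minimal and optimal) refinement operator for clauses that are bounded below by a most specific clause and obey input/output mode declarations. We give a short, self-contained proof of their result in its original setting: the most specific clause is a flattened definite clause with fixed modes, a hypothesis uses each of its literals at most once, and generality is *weak* subsumption. Variable dependencies may be cyclic. The proof rests on two facts: every refinement step raises a rank by exactly one, and the last step leading to a clause can be read off the clause itself. It needs no intermediate operators and no record of the search history.

## 1 Introduction

A top-down Inductive Logic Programming system such as Progol [5] searches among the generalizations of a most specific clause (MSC). Its refinement operator should reach every hypothesis, reach it only once, and take the smallest possible steps. An operator with these properties is called *perfect*.

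The difficulty comes from the mode declarations, which require every input (+) variable to be supplied by an earlier output (−) variable. Consider the MSC

$$h \leftarrow a(+A,-B),\ b(+B,-A),\ s(-A),\ t(-B).$$

Its generalizations include

$$h \leftarrow s(X), a(X,Y), b(Y,Z) \qquad\text{and}\qquad h \leftarrow t(X), b(X,Y), a(Y,Z).$$

The first needs $a$ before $b$ and the second needs $b$ before $a$. A single left-to-right scan of the MSC therefore misses one of them, however the MSC is ordered.

Badea and Stanciu [3] overcame this difficulty for flattened clauses under weak subsumption, where each literal of the MSC is used at most once. They reach their operator through a sequence of simpler ones. Each source of redundancy is removed by a rule, and the rules depend on a list of fresh variables and on the order in which literals were added. Correctness is argued informally along the way. Badea [2] later made the traversal order flexible, and Tamaddoni-Nezhad and Muggleton [9] studied the lattice structure of spaces bounded by a MSC.

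We prove the theorem of [3] by looking at refinement steps backwards. Write a clause in its lexicographically least executable order. If an output of its last literal repeats an earlier variable, put a new variable at the last such place. Otherwise, delete the last literal. This gives each nonempty clause a single parent, and a count of literals and variables shows that no clause lies strictly between the two. The corresponding forward operator has only two rules. In section 4.1 we check that it is the operator of [3], once two of the formulas there are read in agreement with the accompanying text.

The operator and weak subsumption are due to [3]; our contribution is the proof. Its techniques are classical. Organizing an enumeration by a parent function is the *reverse search* of Avis and Fukuda [1]. Keeping only canonical extensions is Read's *orderly generation* [7], and canonical literal orderings were used for mode-restricted queries by Nijssen and Kok [6]. Our rank is a variant of Reynolds' size measure for atoms [8]. No result from these works is assumed below.

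## 2 Perfect refinement operators

Let $\succeq$ be a generality ordering on a space of hypotheses whose most general element is the empty clause $\Box$. We write $C \succ D$ when $C \succeq D$ and $D \not\succeq C$. If in addition no hypothesis $E$ satisfies $C \succ E \succ D$, then $D$ is a *downward cover* of $C$.

A *refinement operator* $\rho$ assigns to each $C$ a set of hypotheses $D$ with $C \succeq D$. Its reflexive and transitive closure is $\rho^*$. The following terminology is that of [3]; see also [4].

**Definition 1.** The operator $\rho$ is

- *locally finite* iff every $\rho(C)$ is finite and computable;
- *weakly complete* iff $\rho^*(\Box)$ is the whole space;
- *non-redundant* iff $D \in \rho^*(C_1) \cap \rho^*(C_2)$ implies $C_1 \in \rho^*(C_2)$ or $C_2 \in \rho^*(C_1)$;
- *optimal* iff it has these three properties;
- *minimal* iff every $\rho(C)$ consists of pairwise incomparable downward covers of $C$;
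- *perfect* iff it is minimal and optimal.

## 3 Hypotheses bounded by a MSC and restricted by modes

Fix a definite clause $\bot = L_0 \leftarrow L_1, \ldots, L_n$. It is flattened, so all its arguments are variables, and each argument position has a fixed mode, $+$ or $-$. Nothing is assumed about the dependencies among its literals.

As in [3], a *hypothesis* is a clause $C$ together with a substitution $\theta_C$ that maps the literals of $C$ one-to-one into $\bot$. Hypotheses are taken up to renaming of variables. A literal mapped to $L_i$ is a *copy* of $L_i$: it has *index* $i$ and inherits the modes of $L_i$. The *colour* of a variable $X$ of $C$ is the variable $X\theta_C$ of $\bot$.

**Definition 2.** $C$ *weakly subsumes* $D$, written $C \succeq_w D$, iff $C\sigma \subseteq D$ for some colour-preserving substitution $\sigma$.

Such a $\sigma$ preserves indices and so never identifies two literals. This is therefore Definition 8 of [3].

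The $+$ positions of body literals are called *inputs*, and all other positions are *free*. The *sources* are the $-$ positions of body literals and the $+$ positions of the head. In particular, sources are free.

**Definition 3.** Let $P$ be a list of literals. The head is always *selectable after* $P$. A body literal is *selectable after* $P$ iff $P$ contains the head and each input variable of the literal occurs at a source in $P$. An ordering of a hypothesis is *valid* iff every literal is selectable after its predecessors. A hypothesis is *valid* iff it has a valid ordering.

Our search space $\mathcal H$ is the set of valid hypotheses, including $\Box$, ordered by $\succeq_w$. Covers are always taken in $\mathcal H$. Note that a selectable literal stays selectable when $P$ grows, and that every variable of a valid hypothesis occurs at some free position.

### 3.1 Measuring a hypothesis

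Let $|C|$, $f(C)$ and $v(C)$ be the numbers of literals, free positions and distinct variables of $C$. The *rank* of $C$ is

$$\operatorname{rk}(C) = |C| + f(C) - v(C).$$

It is non-negative on $\mathcal H$, since $v(C) \le f(C)$.

**Lemma 4.** *If $C, D \in \mathcal H$ are distinct and $C \succeq_w D$, then $\operatorname{rk}(C) < \operatorname{rk}(D)$.*

*Proof.* Let $C\sigma \subseteq D$ as in definition 2. Each variable of $D$ not occurring in $C\sigma$ occupies one of the $f(D) - f(C)$ free positions outside $C\sigma$. Hence $v(D) \le v(C\sigma) + f(D) - f(C)$, which gives

$$\operatorname{rk}(D) - \operatorname{rk}(C) \ \ge\ \bigl(|D| - |C|\bigr) + \bigl(v(C) - v(C\sigma)\bigr).$$

Both terms are non-negative. If both vanish, then $D = C\sigma$ and $\sigma$ is a renaming, so $C = D$. ∎

*Remark.* Thus $\mathcal H$ is a finite partial order with greatest element $\Box$. The bare existence of a perfect operator already follows: assign each $D \neq \Box$ to one hypothesis of which it is a downward cover. However, this gives no rule for refining a clause short of tabulating $\mathcal H$. The substance of [3] is an explicit rule, and that is what we prove correct.

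### 3.2 Ordering a hypothesis

**Definition 5.** A valid ordering $K_1, \ldots, K_m$ is *standard* iff, for every $t$, the literal $K_t$ has the least index among those of $K_t, \ldots, K_m$ that are selectable after $K_1, \ldots, K_{t-1}$.

**Lemma 6.** *Every $C \in \mathcal H$ has exactly one standard ordering.*

*Proof.* The definition dictates each next literal, so we only need to see that some remaining literal is always selectable. Take the remaining literal that comes first in a fixed valid ordering of $C$. All its predecessors in that ordering have been placed, so it is selectable. ∎

From now on we identify each $C \in \mathcal H$ with its standard list of literals. Definitions 3 and 5 never inspect the free positions of the last literal, so:

$(\ast)$ *A standard list remains standard if we delete its last literal, or change the variable at a free position of that literal to another of the same colour.*

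## 4 A perfect operator for clauses with variable dependencies

Read a list from left to right, literal by literal and argument by argument. A free position is *repeated* if its variable has already occurred.

$D \in \rho(C)$ iff $D$ is obtained from $C$ by one of two steps:

**(A)** Append a copy of a literal of $\bot$ not yet used, with variables of $C$ at its inputs and new distinct variables at its free positions, provided that the resulting list is standard.

**(B)** Choose a free position $p$ of the last literal such that neither $p$ nor any later position is repeated. Replace the variable at $p$ by a variable of the same colour that occurs before $p$.

Both steps produce standard lists, (A) by its proviso and (B) by $(\ast)$.

The variable $X$ replaced in (B) occurs only at $p$. Indeed, it does not occur before $p$, because $p$ is not repeated. It does not occur at a later free position, which would then be repeated. It does not occur at a later input, because input variables occur in earlier literals. So (B) is a colour-preserving substitution $\{X/Y\}$, and both steps give $C \succeq_w D$.

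**Theorem 7.** *For every flattened definite clause $\bot$ with fixed modes, $\rho$ is a perfect refinement operator for the space $\mathcal H$ of valid hypotheses under weak subsumption.*

*Proof.* *Minimality.* Step (A) adds one literal, and as many variables as free positions. Step (B) removes one variable. Either step therefore raises the rank by exactly one. By lemma 4, each $D \in \rho(C)$ satisfies $C \succ_w D$, with no hypothesis strictly in between. Distinct members of $\rho(C)$ have equal rank, so they are incomparable by the same lemma.

*Optimality.* Call $C$ a *parent* of $D$ if $D \in \rho(C)$. We show that every $D \neq \Box$ has exactly one parent. After step (A), the last literal has no repeated position. After step (B) at $p$, its last repeated position is $p$. This leaves two cases.

- The last literal of $D$ has no repeated position. Then only (A) can produce $D$, and the parent must be $D$ without its last literal. This list is standard by $(\ast)$, and (A) does take it to $D$.
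- The last literal of $D$ has a last repeated position $p$. Then only (B) at $p$ can produce $D$, and the parent must be $D$ with a new variable at $p$. This list is standard by $(\ast)$ and has no repeated position from $p$ on, so (B) does take it to $D$.

Passing to the parent lowers the rank. The chain of successive parents starting at $D$ therefore ends, and it ends at $\Box$, the only hypothesis without a parent. This is weak completeness. Any $C_1, C_2$ with $D \in \rho^*(C_1) \cap \rho^*(C_2)$ lie on this one chain, which gives non-redundancy. Finally, (A) and (B) offer finitely many choices, each effectively testable, so $\rho$ is locally finite. ∎

*Remark.* If $\bot$ has $N$ argument positions and maximal arity $a$, the two steps offer at most $(n+1)N^a + aN$ candidates. For bounded arity, $\rho(C)$ is thus computable from $C$ and $\bot$ in polynomial time.

*Example 1.* Take $\bot = h \leftarrow r(+B), q_1(+A,-B), q_2(+A,-B), p(-A)$, as in Example 2 of [3]. Its most specific hypothesis has the standard list

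$$D = h \leftarrow p(X), q_1(X,Y), r(Y), q_2(X,Y).$$

The last position is repeated, so the parent of $D$ is

$$h \leftarrow p(X), q_1(X,Y), r(Y), q_2(X,Y').$$

The remaining ancestors arise by deleting $q_2$, $r$, $q_1$, $p$ and $h$ in turn.

Although $D$ is also a downward cover of $h \leftarrow p(X), q_1(X,Y), q_2(X,Y)$, it is not generated from that clause. Appending $r(Y)$ gives a non-standard list, since $r(Y)$ has a smaller index than $q_2$ and is selectable before it.

### 4.1 From three rules to two

Theorem 7 does not depend on this subsection, whose purpose is to identify $\rho$ with the operator $\rho_\bot^{(1o\pm)}$ of [3]. That operator remembers the order in which literals were added, numbers the variables in order of introduction, and carries a list $\mathcal F$ of fresh variables. The head is left implicit in [3]; we treat it as the first literal added. In our terminology, the rules are as follows.

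1. Add a literal $L$ whose index exceeds all indices in $C$.
2. Replace some $X_j \in \mathcal F$ by an $X_i$ of the same colour with $i < j$, and delete from $\mathcal F$ all $X_k$ with $k \le j$.
3. Add a literal $L$ whose index is unused and smaller than some index in $C$. This is allowed only if, for every $K \in C$ of larger index than $L$, the literals added before $K$ form an invalid clause together with $L$.

In rules 1 and 3, the literal $L$ is selectable after $C$ and has new distinct variables at its free positions. These variables become the new $\mathcal F$.

This statement fixes the reading of two formulas in [3]. First, the inputs of $L$ come from literals already present and not from $L$ itself, as the text and the definition of validity in [3] require. Second, the formula that resets $\mathcal F$ contains a union $\theta_\bot^+(L') \cup \theta_\bot^-(L')$ which, taken literally, would always leave $\mathcal F$ empty. That would contradict the step from $C_5$ to $C_8$ in Example 2 of [3]. We read the union as an intersection, which gives the reset just described and agrees with section 4.1 of [3].

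**Proposition 8.** *With this reading, $\rho_\bot^{(1o\pm)}$ and $\rho$ generate the same refinement tree from $\Box$. In particular, $\rho_\bot^{(1o\pm)}$ is perfect for $\mathcal H$ under weak subsumption.*

*Proof.* We show by induction along a refinement chain that the two operators offer the same steps, and that:

(i) the order of addition is the standard ordering;

(ii) $\mathcal F$ holds the variables at those free positions of the last literal where (B) may be applied.

Statements (i) and (ii) are trivial for $\Box$. Assume them for $C$.

Let $L$ be selectable after $C$. The list $C, L$ is standard iff, for every $K \in C$ of larger index, $L$ is not selectable after the list $P$ of predecessors of $K$. Since $P$ is valid, $L$ is selectable after $P$ iff $P \cup \{L\}$ is valid. The proviso of (A) is therefore the condition of rule 3, and it is vacuous in the case of rule 1. So rules 1 and 3 together are (A). They preserve (i), and they preserve (ii) because the new literal has no repeated position.

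Variables are numbered in order of first occurrence, so by (ii) rule 2 is (B). It preserves (i) by $(\ast)$. After (B) at $p$, the positions still available for (B) are the free positions to the right of $p$. These hold exactly the variables that rule 2 leaves in $\mathcal F$, so (ii) is preserved as well. ∎

Both the fresh variables and the order of addition are thus determined by the current hypothesis. When $\bot$ has no inputs, the standard ordering is the ordering by index and rule 3 never applies. Theorem 7 then also covers the operator $\rho_\bot^{(1o)}$ given in [3] for clauses without mode restrictions.
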